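# Continuous Finite-Time Tracking of Resilient Pareto Solutions Needs Exponentially Many Agents in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $N$ agents with smooth, strongly convex, time-varying costs on $\mathbb R^n$ that obey known bounds. A decision is $k$-resilient if it is Pareto optimal for every subgroup of at least $N-k$ agents, so that it remains optimal when any $k$ agents are disconnected. Such a decision is known to exist at each instant if $N\ge(n+1)k+1$. This paper asks how many agents are needed to follow one by a deterministic online algorithm with a continuous trajectory. Asymptotic tracking can be guaranteed if and only if $N\ge2nk+1$. Exact tracking after a finite time cannot be guaranteed if $N\le2^nk$, even with centralised information and arbitrarily slow quadratic costs with identical Hessians. For identical Hessians this bound is sharp: if $N\ge2^nk+1$, a distributed algorithm succeeds in fixed time over connected switching graphs from which up to $k$ agents drop out. For non-identical Hessians, $N\ge n(n+3)2^nk+1$ suffices for exact tracking. The algorithms for non-identical Hessians are centralised and have no speed limit.**

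***Index Terms*—Multi-objective optimisation, time-varying costs, fixed-time convergence, resilience, Lipschitz selection, multi-agent systems.**

## I. Introduction

In many multi-agent systems, the agents must hold a common decision while their objectives conflict and change with time. Rahili and Ren (2017) developed continuous-time algorithms that track the minimiser of a time-varying sum, several of which require identical Hessians. Fixed-time stability (Polyakov, 2012) has been used to optimise static costs over connected switching graphs (Garg et al., 2020). Li and Ding (2020) use fixed-time consensus to track Pareto solutions of time-varying problems.

Li and Ding (2020) also consider broken links and agents removed for maintenance. In their scheme, each connected subgroup seeks a Pareto solution of its own objectives. The decision held before a failure need not be Pareto optimal for the agents that remain. This raises the question of whether a network can track a decision that is already optimal for the survivors, whichever $k$ agents are lost. The same property is needed when $k$ unidentified agents report false costs.

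The static question is well understood. Greenberg's theorem on supermajority voting shows that such a decision exists if $N\ge(n+1)k+1$, and this bound is sharp (Greenberg, 1979). For costs $\|x-p_i\|^2$, these decisions form the safe area used in Byzantine vector consensus (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). Su and Vaidya (2015) study the corresponding requirement for static scalar costs.

These results do not say whether a resilient decision can be moved continuously, as the state of a continuous-time algorithm must be. The stability of medians of moving points has been studied with approximation guarantees (Durocher and Kirkpatrick, 2009). We know of no earlier threshold for continuous tracking with exact resilience when $n\ge2$.

This paper makes three contributions, all for deterministic online algorithms with continuous trajectories and costs satisfying Assumption 1 below.

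1. Finite-time tracking requires $N\ge2^nk+1$ (Theorem 4). For identical Hessians, a distributed fixed-time algorithm attains this number (Theorem 1).
2. For general Hessians, the threshold for asymptotic tracking is exactly $2nk+1$ (Theorems 2 and 5).
3. For general Hessians, exact tracking is possible if $N\ge n(n+3)2^nk+1$ (Theorem 3). This threshold is therefore determined only up to the factor $n(n+3)$.

The algorithms in 2) and 3) are centralised. As an illustration, take ten decision variables and one failure. Then 12 agents guarantee existence and 21 guarantee asymptotic tracking, whereas finite-time tracking needs at least 1025.

Two existing tools are used. One is the finiteness principle for Lipschitz selections of Fefferman and Shvartsman (2018). The other is the notion of an essential set from degree theory (O'Neill, 1953), which we combine with monotonicity in the sense of Minty (1962). The number $2^n$ is the optimal constant in the finiteness principle, and it also occurs in the partition theorem of Yao and Yao (1985).

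Section II formulates the problem. Section III constructs the algorithms and proves their convergence. Section IV gives the lower bounds, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The convex hull is denoted by $\operatorname{conv}$, with $\operatorname{conv}\emptyset=\emptyset$. The function $\operatorname{sign}$ acts componentwise, and $\operatorname{sig}(x)^2$ has entries $\operatorname{sign}(x_a)x_a^2$. We write $\deg(d,O)$ for the Brouwer degree at zero of a map $d$ on a bounded open set $O$; see Deimling (1985) for its standard properties.

## II. Problem Formulation

### A. Graph Theory

The agents form the set $\mathcal V=\{1,\dots,N\}$ and communicate over an undirected graph $\mathcal G(t)$. The graph is piecewise constant, with finitely many switches in each bounded interval. The neighbours of agent $i$ form the set $\mathcal N_i(t)$. Throughout, $k$ is an integer with $1\le k<N$.

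### B. Problem Formulation

Agent $i$ has a cost $f_i(x,t)$, where $x\in\mathbb R^n$ and $t\ge0$.

*Assumption 1:* Each $f_i$ is twice continuously differentiable in $x$. There are known constants $0<\mu<L$ and $\nu>0$ such that, for all $i,x,x',t,t'$,

$$\mu I\preceq\nabla^2f_i(x,t)\preceq LI,\qquad \|\nabla f_i(0,t)\|\le L,$$

$$\|\nabla^2f_i(x,t)-\nabla^2f_i(x',t)\|\le L\|x-x'\|,$$

$$\|\nabla f_i(x,t)-\nabla f_i(x,t')\|+\|\nabla^2f_i(x,t)-\nabla^2f_i(x,t')\|\le\nu(1+\|x\|)|t-t'|.$$

*Definition 1 (Resilient Pareto solution):* A point $x$ is Pareto optimal for a nonempty subgroup $S\subseteq\mathcal V$ at time $t$ if no point lowers one of the costs $f_i(\cdot,t)$, $i\in S$, without raising another. It is *$k$-resilient* if it is Pareto optimal for every $S$ with $|S|\ge N-k$.

*Lemma 1 (Miettinen, 2012):* Under Assumption 1, $x$ is Pareto optimal for $S$ if and only if $0\in\operatorname{conv}\{\nabla f_i(x,t):i\in S\}$.

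Hence $x$ is $k$-resilient exactly when the error

$$e(x,t)=\max_{|D|\le k}\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_i(x,t):i\notin D\}\big)\tag{1}$$

vanishes. This error lies between $\mu$ and $L$ times the largest distance from $x$ to the Pareto set of a subgroup with at least $N-k$ members. Every Pareto solution satisfies $\|x\|\le L/\mu$.

*Definition 2 (Online tracking):* An *online algorithm* is a deterministic rule that assigns to the costs a continuous trajectory $x:[0,\infty)\to\mathbb R^n$, such that $x(t)$ depends only on the costs on $[0,t]$. On a given class of costs, it tracks

- *asymptotically* if $e(x(t),t)\to0$ for all costs in the class;
- *in finite time* if, for all costs in the class, there is a $T$ with $e(x(t),t)=0$ for $t\ge T$;
- *in fixed time* if one $T$ serves the whole class.

*Remark 1:* Definition 2 allows centralised information, unlimited memory, discontinuous right-hand sides and unbounded adaptive gains. The lower bounds therefore apply on every communication graph.

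Only Theorem 1 needs the next two assumptions.

*Assumption 2:* The Hessians $\nabla^2f_i(x,t)$ do not depend on $i$.

*Assumption 3:* At each time, $\mathcal G(t)$ has a connected component $\mathcal V(t)$ with at least $N-k$ agents, and $\mathcal V(t')\subseteq\mathcal V(t)$ for $t'\ge t$.

## III. Algorithm Development and Convergence Analysis

### A. Fixed-Time Tracking with Identical Hessians

Put $b_i(t)=-\nabla f_i(0,t)$, which is $\nu$-Lipschitz in $t$. Under Assumption 2, the function

$$h(x,t)=f_i(x,t)-f_i(0,t)+b_i(t)^Tx$$

is the same for all agents, and $\nabla f_i=\nabla h-b_i$. Agent $i$ keeps an estimate $z_{ij}$ of each $b_j$ and runs

$$\dot z_{ij}=\sum_{l\in\mathcal N_i(t)}\big[\alpha\operatorname{sig}(z_{lj}-z_{ij})^2+\kappa\operatorname{sign}(z_{lj}-z_{ij})\big]\quad(j\ne i),\qquad z_{ii}=b_i,\tag{2a}$$

$$\nabla h(x_i,t)=\bar c(z_{i1},\dots,z_{iN}).\tag{2b}$$

Here $\alpha>0$, $\kappa>N\nu$, and the initial estimates are arbitrary. Solutions are understood in the sense of Filippov (1988). Equation (2b) defines $x_i$ uniquely and continuously because $h$ is strongly convex. The map $\bar c$ is obtained from the following result.

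*Lemma 2 (Fefferman and Shvartsman, 2018):* There is a constant $\gamma$, depending only on $n$, with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has a $1$-Lipschitz selection, then $F$ has a $\gamma$-Lipschitz selection.

Let $\mathcal E$ be the family of subsets of $\mathcal V$ with at most $2^nk$ elements. The norm of an array of vectors is the largest norm of its entries.

*Lemma 3:* There is a $\gamma$-Lipschitz map $c:(\mathbb R^n)^{\mathcal E}\to\mathbb R^n$ such that

$$c(\theta)\in\operatorname{conv}\{\theta_E:E\in\mathcal E,\ E\supseteq D\}\quad\text{whenever }|D|\le k.\tag{3}$$

If $N>2^nk$, there is also a $\gamma$-Lipschitz map $\bar c:(\mathbb R^n)^N\to\mathbb R^n$ such that

$$\bar c(b_1,\dots,b_N)\in\operatorname{conv}\{b_i:i\notin D\}\quad\text{whenever }|D|\le k.\tag{4}$$

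*Proof:* For $\delta>0$, give the pairs $(\theta,D)$ with $|D|\le k$ the metric $\|\theta-\theta'\|+\delta\mathbf 1_{D\ne D'}$. Let $F(\theta,D)$ be the convex hull in (3). Given at most $2^n$ pairs, the union $E$ of their sets $D$ belongs to $\mathcal E$. On these pairs, $(\theta,D)\mapsto\theta_E$ is a $1$-Lipschitz selection of $F$.

Lemma 2 therefore gives a $\gamma$-Lipschitz selection $c_\delta$. It satisfies $\|c_\delta(\theta,D)\|\le\|\theta\|$ and $\|c_\delta(\theta,D)-c_\delta(\theta,D')\|\le\gamma\delta$. By the Arzelà–Ascoli theorem, $c_\delta$ converges along a sequence $\delta\to0$. The limit is $\gamma$-Lipschitz, is independent of $D$, and satisfies (3).

If $N>2^nk$, let $\theta_E$ be the average of the $b_i$ with $i\notin E$, and put $\bar c(b)=c(\theta)$. Then (4) follows from (3). ■

*Theorem 1:* Let Assumptions 1–3 hold and $N\ge2^nk+1$. Under algorithm (2), for all

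$$t\ge T=\frac{\pi N^{5/2}}{2\sqrt{\alpha(\kappa-N\nu)}},\tag{5}$$

the agents in $\mathcal V(t)$ hold a common decision $x(t)$. It is Pareto optimal for every $S\subseteq\mathcal V(t)$ with $|S|\ge N-k$. In particular, it is $k$-resilient while the graph is connected. On $[T,\infty)$ its speed is at most $\nu(\gamma+2+L/\mu)/\mu$.

*Proof:* Fix $j$ and one coordinate of the estimates. Let $r$ be that coordinate of $b_j$ if $j\in\mathcal V(t)$, and the average of the $z_{ij}$ over $\mathcal V(t)$ otherwise. For $i\in\mathcal V(t)$, put $\xi_i=z_{ij}-r$. Let $W=\|\xi\|$ and $\Delta=\max_i\xi_i-\min_i\xi_i$.

Zero lies between the smallest and largest $\xi_i$, so $\Delta\ge\max_i|\xi_i|\ge W/\sqrt N$. Since an average minimises the sum of squared deviations, $W$ does not increase when $\mathcal V(t)$ shrinks.

If $j\in\mathcal V(t)$, then $\xi_j=0$ and $|\dot r|\le\nu$. Otherwise $\sum_i\xi_i=0$. In both cases, summation over the edges of the component gives, almost everywhere,

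$$W\dot W\le-\sum_{\{i,l\}}\big(\alpha|\xi_i-\xi_l|^3+\kappa|\xi_i-\xi_l|\big)+N\nu\Delta.$$

A path with fewer than $N$ edges joins the largest and smallest $\xi_i$. The absolute differences along it sum to at least $\Delta$, and one of them is at least $\Delta/N$. Thus, while $W>0$,

$$\dot W\le-(\kappa-N\nu)N^{-1/2}-\alpha N^{-9/2}W^2.$$

Integration shows that $W=0$ for all $t\ge T$.

After time $T$, all agents in $\mathcal V(t)$ therefore have the same estimates and the same decision. The estimate of $b_j$ is exact for $j\in\mathcal V(t)$. For $S$ as in the statement, (2b) and (4) give $\nabla h(x,t)\in\operatorname{conv}\{b_j:j\in S\}$, and Lemma 1 applies.

For $j\notin\mathcal V(t)$, the common estimate is constant, because (2a) conserves its sum over the component. Hence the right-hand side of (2b) is $\gamma\nu$-Lipschitz in time. Also, $\nabla h(x,\cdot)$ is $\nu(2+L/\mu)$-Lipschitz when $\|x\|\le L/\mu$. Strong convexity gives the speed bound. ■

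*Remark 2:* A disconnection after time $T$ causes no transient and need not be detected. The speed bound does not depend on $N$ or $k$. The map $\bar c$ is fixed in advance and does not depend on the costs. Lemma 3 establishes its existence, and we make no claim about the cost of evaluating it.

### B. Asymptotic Tracking with Non-Identical Hessians

With non-identical Hessians, the set of resilient points need not be convex, and a part of it may disappear as the costs change. We use degree theory to select parts that can be followed.

The argument is given for vector fields $g_i(\cdot,t):\mathbb R^m\to\mathbb R^m$, since Section III-C needs this generality. Call the family *regular* if, for some known positive constants $\mu,L,\nu$, each $g_i$ is $L$-Lipschitz in $w$ and

$$\begin{aligned}&(g_i(w,t)-g_i(w',t))^T(w-w')\ge\mu\|w-w'\|^2,\qquad\|g_i(0,t)\|\le L,\\&\|g_i(w,t)-g_i(w,t')\|\le\nu(1+\|w\|)|t-t'|.\end{aligned}\tag{6}$$

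Let $K\ge1$ and $N>2mK$. Define

$$\varrho(w,t)=\max_{|E|\le K}\operatorname{dist}\big(0,\operatorname{conv}\{g_i(w,t):i\notin E\}\big),\qquad Z_t=\{w:\varrho(w,t)=0\}.$$

Put $R=L/\mu$. If $\|w\|>R$, then $g_i(w,t)^Tw>0$ for every $i$. Hence $Z_t$ is a compact subset of the closed ball of radius $R$.

Fix $t$. For $w\notin Z_t$, let

$$A(w)=\{u\in\mathbb R^m:g_i(w,t)^Tu>0\text{ for all but at most }K\text{ agents }i\}.$$

This cone is nonempty by separation. Since $N>(m+1)K$, any $m+1$ of its vectors have positive inner product with a common $g_i(w,t)$. Carathéodory's theorem then gives $0\notin\operatorname{conv}A(w)$. By the conic form of that theorem, each vector of $\operatorname{conv}A(w)$ is a positive combination of at most $m$ vectors of $A(w)$.

A vector in $A(w)$ remains in $A(w')$ for $w'$ near $w$. A partition of unity therefore gives a continuous selection $u(w)\in\operatorname{conv}A(w)$ outside $Z_t$. Set

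$$d_t(w)=\varrho(w,t)\frac{u(w)}{\|u(w)\|}\quad(w\notin Z_t),\qquad d_t(w)=0\quad(w\in Z_t).$$

This field is continuous in $w$, its zero set is $Z_t$, and

$$w\notin Z_t\ \Longrightarrow\ g_i(w,t)^Td_t(w)>0\text{ for all but at most }mK\text{ agents}.\tag{7}$$

For $0<\delta\le1$, call a connected component $O$ of the open $\delta$-neighbourhood of $Z_t$ *essential for $(t,\delta)$* if $\deg(d_t,O)\ne0$.

*Lemma 4:* Let the family be regular and $N>2mK$. Essential components exist for every $(t,\delta)$. Suppose that $O$ and $O'$ are essential for $(t,\delta)$ and $(t',\delta')$, respectively, and that

$$\|g_i(w,t)-g_i(w,t')\|\le\mu\delta/2\quad\text{for all }i\text{ and }\|w\|\le R+1.\tag{8}$$

Then $O\cap O'\ne\emptyset$.

*Proof:* On the sphere $\|w\|=R+2$, both $w$ and $d_t(w)$ lie in $\operatorname{conv}A(w)$. The linear homotopy between them avoids zero, so $d_t$ has degree one on the enclosed ball. The $\delta$-neighbourhood of $Z_t$ has finitely many components, and their degrees sum to one. One of them is essential.

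For the second assertion, consider on $O\times O'$ the map

$$\Phi_s(w,w')=\big(d_t(w)-s(w'-w),\ d_{t'}(w')-s(w-w')\big).$$

The degree of $\Phi_0$ is $\deg(d_t,O)\deg(d_{t'},O')\ne0$. Hence $\Phi_s$ has a zero $(w,w')\in O\times O'$ for every sufficiently small $s>0$.

Suppose $w\ne w'$. Then $d_t(w)$ is a positive multiple of $w'-w$, and $d_{t'}(w')$ is a positive multiple of $w-w'$. By (7) and $N>2mK$, some agent $i$ satisfies both

$$g_i(w,t)^T(w'-w)>0\quad\text{and}\quad g_i(w',t')^T(w'-w)<0.$$

Together with (6), these inequalities give

$$\mu\|w'-w\|^2\le\big(g_i(w',t)-g_i(w,t)\big)^T(w'-w)<\big(g_i(w',t)-g_i(w',t')\big)^T(w'-w).$$

By (8), $\|w'-w\|\le\delta/2$. This bound also holds when $w=w'$.

Let $s\to0$ along a sequence for which the zeros converge. The fields have no zeros on the boundaries of $O$ and $O'$, so the limit consists of points $w\in O\cap Z_t$ and $w'\in O'\cap Z_{t'}$ with $\|w'-w\|\le\delta/2$. The open ball of radius $\delta$ about $w$ lies in $O$. Thus $w'\in O\cap O'$. ■

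*Lemma 5:* Let the family be regular and $N>2mK$. For every $\epsilon>0$, there is an online rule producing a continuous trajectory $w(t)$ such that $\varrho(w(t),t)\le\epsilon$ for all $t$ and $\varrho(w(t),t)\to0$.

*Proof:* Choose $\delta_0=\min\{1,\epsilon/(2L)\}$ and put

$$\delta_j=\frac{\delta_0}{j+1},\qquad t_0=0,\qquad t_{j+1}=t_j+\frac{\mu\delta_j}{2\nu(R+2)}.$$

Then $t_j\to\infty$, and (8) holds with $t=t_j$, $\delta=\delta_j$ and any $t'\in[t_j,t_{j+1}]$. All choices below are made by fixed rules from the samples already observed.

At time $t_j$, choose a component $O_j$ that is essential for $(t_j,\delta_j)$. Choose $w_0\in O_0$ and, using Lemma 4, $w_j\in O_{j-1}\cap O_j$ for $j\ge1$. On $[0,t_1]$, remain at $w_0$. On $[t_j,t_{j+1}]$ with $j\ge1$, move from $w_{j-1}$ to $w_j$ along a path in the connected open set $O_{j-1}$.

This trajectory is continuous and uses only past data. On $[t_j,t_{j+1}]$ it lies within $\delta_{j-1}$ of $Z_{t_{j-1}}$, and on that set the fields have changed by at most $\mu\delta_{j-1}$ since time $t_{j-1}$. Therefore

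$$\varrho(w(t),t)\le(L+\mu)\delta_{j-1}\le2L\delta_{j-1}.$$

The same bound with $\delta_0$ holds on $[0,t_1]$. ■

*Theorem 2:* Let Assumption 1 hold and $N\ge2nk+1$. For every $\epsilon>0$, there is an online algorithm that tracks asymptotically and satisfies $e(x(t),t)\le\epsilon$ for all $t\ge0$.

*Proof:* Apply Lemma 5 with $g_i=\nabla f_i$, $m=n$ and $K=k$. ■

### C. Exact Tracking with Non-Identical Hessians

We now track a decision and a Hessian together. This yields weighted sums of the costs whose Hessians nearly coincide near the decision. Lemma 3 then supplies an exact correction.

*Theorem 3:* Let Assumption 1 hold and $N\ge n(n+3)2^nk+1$. There is an online algorithm whose output is $k$-resilient at every time $t\ge0$.

*Proof:* Let $Y$ range over the symmetric $n\times n$ matrices, put $\sigma=\mu/L^2$, and define

$$g_i((x,Y),t)=\big(\nabla f_i(x,t),\ \sigma(Y-\nabla^2f_i(x,t))\big).$$

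These are vector fields in dimension $m=n(n+3)/2$. If two arguments differ by $a$ in the norm of $x$ and by $b$ in the norm of $Y$, the inner product in (6) is at least

$$\mu a^2+\sigma b^2-\sigma Lab\ge\tfrac12(\mu a^2+\sigma b^2).$$

The other regularity conditions follow from Assumption 1, with constants depending only on $n,\mu,L,\nu$.

Put $\rho=\mu/(4\gamma L)$ and choose $\epsilon>0$ so that

$$\sqrt2\,\epsilon\le\frac{\mu\rho}{2},\qquad\frac{2\sqrt2\,\epsilon}{\sigma}\le\frac{\mu}{4\gamma}.$$

With $K=2^nk$ we have $N>2mK$. Lemma 5 gives a continuous online trajectory $w(t)=(z(t),Y(t))$ with $\varrho(w(t),t)\le\epsilon$.

For $E\in\mathcal E$, let $\omega^E(t)$ minimise

$$\Big\|\sum_i\omega_ig_i(w(t),t)\Big\|^2+\epsilon^2\|\omega\|^2$$

over the probability vectors that vanish on $E$. The minimiser is unique and hence continuous in $t$. The minimum is at most $2\epsilon^2$.

Define $F_E(x,t)=\sum_i\omega_i^E(t)f_i(x,t)$ and $H(t)=\nabla^2F_\emptyset(z(t),t)\succeq\mu I$. Each $\nabla^2F_E(z,t)$ is within $\sqrt2\,\epsilon/\sigma$ of $Y$. Consequently,

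$$\|\nabla F_E(z,t)\|\le\frac{\mu\rho}{2},\qquad\|\nabla^2F_E(z,t)-H\|\le\frac{\mu}{4\gamma}.\tag{9}$$

For $\|u\|\le\rho$, put

$$\theta_E(u,t)=\nabla F_E(z+u,t)-Hu,\qquad\Psi_t(u)=-H^{-1}c(\theta(u,t)).$$

By (9), each $\theta_E(\cdot,t)$ has Lipschitz constant at most $\mu/(4\gamma)+L\rho=\mu/(2\gamma)$. Thus $\Psi_t$ has Lipschitz constant at most $1/2$. By (3) and (9), $\|\Psi_t(0)\|\le\rho/2$.

Hence $\Psi_t$ is a contraction of the closed ball of radius $\rho$ into itself, uniformly in $t$. Its fixed point $u(t)$ is continuous and depends only on past data. Put $x(t)=z(t)+u(t)$. For $|D|\le k$, property (3) gives

$$0=Hu+c(\theta(u,t))\in\operatorname{conv}\{\nabla F_E(x,t):E\in\mathcal E,\ E\supseteq D\}\subseteq\operatorname{conv}\{\nabla f_i(x,t):i\notin D\}.$$

By Lemma 1, $x(t)$ is $k$-resilient. ■

*Remark 3:* Theorems 2 and 3 are solvability results. Their algorithms use the complete cost functions, and no bound on speed or computation is asserted.

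## IV. Lower Bounds

### A. Finite-Time Tracking

Consider the costs

$$f_i(x,t)=\frac\mu2\|x-p_i(t)\|^2.\tag{10}$$

Call the motion $p=(p_1,\dots,p_N)$ *admissible* if it is $C^\infty$, with $\|p_i(t)\|<1$ and $\|\dot p_i(t)\|<\nu/\mu$ for all $i$ and $t$. The costs then satisfy Assumptions 1 and 2. The Pareto set of a subgroup $S$ is $\operatorname{conv}\{p_i(t):i\in S\}$.

The proof rests on a doubling effect. When the points lie in a hyperplane, the algorithm must tolerate twice as many failures, since otherwise a small motion out of the hyperplane forces a jump.

*Theorem 4:* Let $N\le2^nk$. For every online algorithm there is an admissible motion for which $x(t)$ fails to be $k$-resilient at arbitrarily large times.

*Proof:* Suppose that an algorithm tracks every admissible motion in finite time.

We first show that there are an admissible $p^0$ and a time $t_0$ with the following property: for every admissible $p$ that agrees with $p^0$ on $[0,t_0]$, the output is $k$-resilient at all $t>t_0$. If there were none, we could choose admissible motions $p^l$ and times $t_l$ successively so that $p^{l+1}$ agrees with $p^l$ on $[0,t_l+1]$ and causes a failure at $t_{l+1}>t_l+1$. The motions stabilise on bounded intervals, so their limit is admissible. The output depends only on the past, so this limit causes failures at arbitrarily large times, a contradiction.

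Call the admissible motions that agree with $p^0$ on $[0,t_0]$ *continuations*. Let $U_j$ be the span of the first $j$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_j$. We prove the following statement for $j=n,n-1,\dots,0$.

**Claim $j$.** Let $p$ be a continuation and $t>t_0$. If all $p_i$ lie in $U_j$ throughout a neighbourhood of $t$, then

$$x(t)\in\operatorname{conv}\{p_i(t):i\notin D\}\quad\text{whenever }|D|\le2^{n-j}k.\tag{11}$$

Claim $n$ holds by the choice of $p^0$ and $t_0$. Assume Claim $j$ with $j\ge1$, and let all $p_i$ lie in $U_{j-1}$ near $t$. Split a given set $D$ with $|D|\le2^{n-j+1}k$ into disjoint sets $D_+$ and $D_-$, each of size at most $2^{n-j}k$.

Take a smooth function $\phi$ that is positive on a short interval $(t,t+\delta)$ and zero elsewhere. Define

$$\tilde p_i=p_i+\phi\,\mathbf e_j\ \ (i\in D_+),\qquad\tilde p_i=p_i-\phi\,\mathbf e_j\ \ (i\in D_-),\qquad\tilde p_i=p_i\ \ (i\notin D).$$

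If $\phi$ and $\dot\phi$ are small, $\tilde p$ is a continuation. Its output $\tilde x$ satisfies $\tilde x(t)=x(t)$, because the two motions agree on $[0,t]$.

Let $\tau\in(t,t+\delta)$ and apply Claim $j$ to $\tilde p$ at $\tau$. Removing $D_+$ shows that the $j$th coordinate of $\tilde x(\tau)$ is nonpositive. Removing $D_-$ shows that it is nonnegative. It is therefore zero.

Write $\tilde x(\tau)$ as a convex combination of the points outside $D_+$. Among these points, those in $D_-$ have negative $j$th coordinate and the others have $j$th coordinate zero. The combination thus gives no weight to $D_-$, and

$$\tilde x(\tau)\in\operatorname{conv}\{p_i(\tau):i\notin D\}.$$

Letting $\tau\downarrow t$ and using the continuity of $\tilde x$ proves Claim $j-1$.

Finally, take a continuation that brings all points smoothly to rest, moves them slowly to the origin and keeps them there. Claim $0$ applies at a later time. Since $N\le2^nk$, we may take $D=\mathcal V$ in (11), which places $x(t)$ in the empty set. This is a contradiction. ■

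*Corollary 1:* There is a continuous map that assigns to any $N$ points of $\mathbb R^n$ a point in the convex hull of every $N-k$ of them if and only if $N\ge2^nk+1$. In that case the map can be chosen Lipschitz, with a constant depending only on $n$.

*Proof:* Sufficiency is Lemma 3. Conversely, such a map is a memoryless online algorithm that tracks the costs (10) exactly, so Theorem 4 applies. ■

*Remark 4:* Corollary 1 also applies to resilient vector consensus. The safe area is always nonempty when $N\ge(n+1)k+1$, but every rule for selecting a point from it is discontinuous unless $N\ge2^nk+1$.

### B. Asymptotic Tracking

*Theorem 5:* Let $N\le2nk$. For any $0<\mu<L$ and $\nu>0$, there are quadratic costs satisfying Assumption 1 and a constant $\epsilon_0>0$ such that every continuous trajectory satisfies

$$\limsup_{t\to\infty}e(x(t),t)\ge\epsilon_0.$$

This holds even if the trajectory is chosen with knowledge of the future costs.

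*Proof:* Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $v_1,\dots,v_n$ be the vertices of a simplex in $\mathbb R^{n-1}$ with barycentre zero. Their only linear relations are the multiples of $\sum_av_a=0$. For a parameter $\vartheta\in[0,2]$, put

$$\psi(s,\vartheta)=\begin{cases}\vartheta(s+\tfrac12),&0\le\vartheta\le1,\\1-(2-\vartheta)(\tfrac12-s),&1\le\vartheta\le2.\end{cases}$$

With $\lambda=(\mu+L)/2$, define $2n$ quadratic costs by

$$\begin{aligned}f_a^-&=\tfrac\lambda2\big[(s+1)^2+\|y-\psi v_a\|^2\big],\\f_a^+&=\tfrac\lambda2\big[(s-1)^2+\|y-(1-\psi)v_a\|^2\big],\end{aligned}\qquad a=1,\dots,n.\tag{12}$$

Give each agent one of these costs, using each cost at most $k$ times. Let $\vartheta(t)$ sweep back and forth between $0$ and $2$. As the simplex shrinks, the Hessians tend to $\lambda I$ and the gradient norms at the origin tend to $\lambda$, uniformly in $\vartheta$. Assumption 1 therefore holds for a small simplex and a slow sweep.

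We show that every $k$-resilient point satisfies

$$\psi(s,\vartheta)=0\ \Rightarrow\ s=-1,\qquad\psi(s,\vartheta)=1\ \Rightarrow\ s=1.\tag{13}$$

Suppose $\psi=0$. For each $a$, remove the agents with cost $f_a^+$. Lemma 1 gives a convex combination of the costs (12), with weights $\omega_b^\pm$ and $\omega_a^+=0$, that is stationary at $(s,y)$. Stationarity in $y$ gives $y=\sum_b\omega_b^+v_b$.

The vectors $\omega^+$ obtained for different $a$ differ by multiples of $(1,\dots,1)$, and each has smallest entry zero. They therefore coincide, so all their entries vanish. Hence $y=0$, and stationarity in $s$ gives $s+1=0$. The second implication in (13) follows in the same way.

Let $\mathcal B$ be the closed set of triples $(\vartheta,s,y)$ that satisfy one of the following conditions:

- $\vartheta=0$ and $s\ge-\frac12$;
- $0\le\vartheta\le1$ and $s=-\frac12$;
- $1\le\vartheta\le2$ and $s=\frac12$;
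- $\vartheta=2$ and $s\le\frac12$.

In the first two cases $\psi=0$, and in the last two $\psi=1$. By (13), the error (1) is positive on $\mathcal B$. It is continuous in $(\vartheta,x)$ and at least $\mu\|x\|-L$, so it has a positive minimum $\epsilon_0$ on $\mathcal B$.

Suppose a continuous trajectory avoids $\mathcal B$ during a sweep from $\vartheta=0$ to $\vartheta=2$. It starts with $s<-\frac12$ and keeps this inequality until $\vartheta=1$. It then keeps $s<\frac12$ until $\vartheta=2$, where it lies in $\mathcal B$, a contradiction. Thus the error is at least $\epsilon_0$ at some time in every such sweep. ■

## V. Conclusion

For deterministic online algorithms with continuous trajectories, tracking a resilient Pareto solution can require many more agents than are needed for one to exist. Under Assumption 1, the threshold for asymptotic tracking is $2nk+1$. With identical Hessians, the threshold for finite-time and fixed-time tracking is $2^nk+1$, and a distributed algorithm attains it over switching graphs.

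With non-identical Hessians, the threshold for finite-time tracking lies between $2^nk+1$ and $n(n+3)2^nk+1$, and its exact value is left open. Other open questions are the efficient evaluation of the map $\bar c$, and distributed, speed-limited versions of Theorems 2 and 3.
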